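\documentclass[aps,notitlepage,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathcal{P}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Index Distribution of the Real and Complex Ginibre Ensembles:\\ an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The index $N_R$ of an $N\times N$ Ginibre matrix counts its eigenvalues of modulus at least $R$. For fixed $0<R\le 1$, Allez, Touboul and Wainrib found the rate function $\psi_R(p)$ of the fraction $N_R/N=p$ and the spectral density conditioned on this fraction. In this Letter we prove both results directly from the joint law of the eigenvalues, by a single argument for real ($\beta=1$) and complex ($\beta=2$) matrices. We compare the Vandermonde determinant with its largest monomial, after which each modulus can be optimized separately. No large deviation principle for measures, equilibrium theory, or determinantal or Pfaffian formula for the correlations is used. The proof gives the probability of $N_R=pN$ as $\exp[-\frac{\beta}{2}N^2\psi_R(p)+O(N\ln N)]$, uniformly over all values of the index, together with a rate of convergence for the conditioned spectrum.
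\end{abstract}

\maketitle

Networks of neurons or of species are commonly modelled by dynamical systems whose couplings are random and have no symmetry. A standard example is the iteration $\mathbf{x}(t+1)=S(\sigma\mathbf{J}\mathbf{x}(t))$, where $\mathbf{J}$ is an $N\times N$ random matrix and the sigmoid $S$ satisfies $S(0)=0$ and $S'(0)=1$. Each eigenvalue of $\mathbf{J}$ beyond the circle of radius $R=1/\sigma$ contributes an unstable direction at the origin. One would therefore like to know the law of the \emph{index} $N_R$, the number of eigenvalues of modulus at least $R$, and the shape of the spectrum when the index is atypical.

For Hermitian Gaussian matrices, the corresponding count of positive eigenvalues was analysed through a Coulomb gas on the line~\cite{mnsv}. Allez, Touboul and Wainrib~\cite{atw} treated the non-Hermitian problem. They start from the large deviation principles for the empirical measure~\cite{petz,baz} and minimize the energy over a family of measures carried by a ball, a circle and an annulus. Our aim is to reach their rate function and their spectral densities by elementary means.

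The real and complex Ginibre ensembles consist of matrices with independent centred Gaussian entries of variance $1/N$, real if $\beta=1$ and circularly symmetric complex if $\beta=2$. The only result on random matrices that we need is the joint law of their eigenvalues $z_1,\dots,z_N$~\cite{ginibre,lehmann,edelman}, which is
\begin{equation}\label{jpdf}
\frac{1}{Z_N}\prod_{i<j}|z_i-z_j|^{\beta}\,\exp\Big(-\frac{\beta N}{2}\sum_{j=1}^N|z_j|^2\Big)\,\Lambda(dz)\,.
\end{equation}
For $\beta=2$, $\Lambda$ is Lebesgue measure on $\C^N$. For $\beta=1$, the spectrum consists of $L$ real points and $M$ pairs $w_k,\bar w_k$, with $w_k$ in the upper half-plane $\C_+$ and $L+2M=N$. The measure $\Lambda$ then lives on the disjoint union of the sets $\R^L\times\C_+^M$, where it has Lebesgue density
\begin{equation*}
\frac{2^M}{L!\,M!}\prod_{k=1}^M\omega\big(\sqrt{2N}\,\mathrm{Im}\,w_k\big)\,,\qquad
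\omega(y)=e^{y^2}\mathrm{erfc}(y)=\frac{2}{\sqrt\pi}\int_0^\infty e^{-x^2-2xy}\,dx\,.
\end{equation*}
The constant $Z_N$ does not depend on $L$, and its value will not be needed.

Fix $R>0$. For $p\in[0,1]$ we always write $q=1-p$. For $t\in[0,1]$ we set
\begin{equation}\label{defs}
V_t(r)=r^2-t-t\ln\frac{r^2}{t}\,,\qquad
s_p(t)=\begin{cases}\min(\sqrt t,R)\,, & t<q\,,\\ \max(\sqrt t,R)\,, & t\ge q\,,\end{cases}
\end{equation}
with $V_0(r)=r^2$. Let $\psi_R(p)=\int_0^1V_t(s_p(t))\,dt$, and let $\mu_p^*$ be the law of $s_p(t)e^{i\theta}$ when $(t,\theta)$ is uniform on $[0,1]\times[0,2\pi]$. Note that $s_p(t)=R$ for $t$ between $q$ and $R^2$, while elsewhere $s_p(t)=\sqrt t$ and $V_t(s_p(t))=0$. For $R\le1$ these definitions therefore give the formulas of~\cite{atw}:
\begin{align}
\psi_R(p)&=\Big|\int_{R^2}^{q}V_t(R)\,dt\Big|
=\Big|\frac{R^4}{4}-qR^2+q^2\Big(\frac34-\frac{\ln q}{2}+\ln R\Big)\Big|\,,\label{psi}\\
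\mu_p^*(dz)&=\frac1\pi 1_{\{|z|^2<\min(q,R^2)\}}\,dz+|q-R^2|\,\lambda_R(dz)+\frac1\pi 1_{\{\max(q,R^2)<|z|^2<1\}}\,dz\,,\label{mu}
\end{align}
where $\lambda_R$ is the uniform probability measure on the circle $|z|=R$. We denote by $\P(p,N)$ the probability of the event $E_p=\{N_R=pN\}$, by $\langle\cdot\rangle_p$ the expectation conditioned on $E_p$, and by $\rho_N=\frac1N\sum_j\delta_{z_j}$ the empirical measure. Throughout, $N\ge3$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $R$, and $C_f$ depends only on $R$ and $f$.

\begin{theorem}
Fix $R>0$ and $\beta\in\{1,2\}$. Uniformly in $p\in\{0,\frac1N,\dots,1\}$,
\begin{equation}\label{main1}
\P(p,N)=\exp\Big[-\frac\beta2N^2\,\psi_R(p)+O(N\ln N)\Big]\,,
\end{equation}
and for every smooth compactly supported $f:\C\to\R$,
\begin{equation}\label{main2}
\Big\langle\,\Big|\int f\,d\rho_N-\int f\,d\mu_p^*\Big|\,\Big\rangle_p\le C_f\sqrt{\frac{\ln N}{N}}\,.
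\end{equation}
\end{theorem}

Both $\psi_R(p)$ and $\mu^*_p$ are continuous in $p$. Hence, for any integers $0\le k_N\le N$ with $k_N/N\to p\in[0,1]$, the event $N_R=k_N$ has probability $\exp[-\frac\beta2N^2\psi_R(p)+o(N^2)]$, and conditionally on it $\rho_N$ converges weakly in probability to $\mu_p^*$. These are the results of~\cite{atw}, Eqs.~(3), (9) and (10). After the proof we check that $\mu^*_p$ is also the unique solution of the variational problem posed there.

We now turn to the proof. It rests on two properties of the functions
\begin{equation*}
K(z,w)=\ln\frac{|z-w|}{\max(|z|,|w|)}\le\ln2\,,\qquad F(z_1,\dots,z_n)=\sum_{i<j}K(z_i,z_j)
\end{equation*}
of nonzero complex numbers, namely
\begin{gather}
F(z_1,\dots,z_n)\le\ln n!\,,\label{A}\\
\int_0^{2\pi}K(e^{i\theta}z,w)\,d\theta=0\,.\label{B}
\end{gather}
For the first, let $r_1\le\dots\le r_n$ be the moduli in increasing order. Then $e^F$ is the modulus of the Vandermonde determinant divided by $\prod_j r_j^{\,j-1}$, and none of the $n!$ monomials of the determinant exceeds this product in modulus. The second is the classical identity $\int_0^{2\pi}\ln|1-ue^{i\theta}|\,d\theta=0$ for $|u|\le1$.

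Take $n=N$ and $t_j=(j-1)/N$. Writing $\prod_{i<j}|z_i-z_j|=e^F\prod_jr_j^{\,j-1}$ in \eqref{jpdf} and dropping a constant factor, we obtain
\begin{equation}\label{W}
\P(p,N)=\frac{W(p)}{\sum_{p'}W(p')}\,,\qquad
W(p)=\int_{E_p}e^{\beta F-\frac{\beta N}{2}H}\,d\Lambda\,,\qquad
H=\sum_{j=1}^NV_{t_j}(r_j)\,.
\end{equation}
With $m=qN$, the event $E_p$ says that $r_j<R$ for $j\le m$ and $r_j\ge R$ for $j>m$. We can thus minimize $H$ one term at a time. The function $V_t$ has its minimum $0$ at $\sqrt t$, and $V_t''\ge2$. On $[0,R]$ for $j\le m$, and on $[R,\infty)$ for $j>m$, the minimum of $V_{t_j}$ is therefore reached at the point nearest to $\sqrt{t_j}$, which is $s_j:=s_p(t_j)$. By Taylor's formula, on $E_p$,
\begin{equation}\label{convex}
H\ge H_p+D\,,\qquad\text{where}\quad H_p=\sum_jV_{t_j}(s_j)\,,\quad D=\sum_j(r_j-s_j)^2\,.
\end{equation}
We claim that
\begin{equation}\label{claim}
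W(p)=\exp\Big[-\frac{\beta N}{2}H_p+O(N\ln N)\Big]\,.
\end{equation}

Consider first the upper bound. Since $\omega\le1$, the density of $\Lambda$ is at most $2$. Moreover $D\ge\frac12\sum_j|z_j|^2-CN$, because $(r-s)^2\ge\frac12r^2-s^2$. So \eqref{convex} and a Gaussian integration give
\begin{equation}\label{U}
U(p):=\int_{E_p}e^{-\frac{\beta N}{2}(H-D/2)}\,d\Lambda
\le e^{-\frac{\beta N}{2}H_p}\int e^{-\beta D/4}\,d\Lambda
\le e^{-\frac{\beta N}{2}H_p+CN}\,.
\end{equation}
By \eqref{A} we have $W(p)\le(N!)^\beta\,U(p)$, which is the upper bound in \eqref{claim}.

For the lower bound we keep the moduli close to the $s_j$ and leave the angles free. Let $I_j$ be the set of $r\in(e^{-1/N}s_j,\,s_j+1/N)$ such that $r<R$ if $j\le m$, and $r\ge R$ if $j>m$. This interval has length at least $c/N$: look to the right of $s_j$ if $j>m$ or $s_j\le R/2$, and to the left otherwise. We define a product set $Q\subset E_p$ as follows.
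\begin{itemize}
\item For $\beta=2$, require $|z_j|\in I_j$ for every $j$.
\item For $\beta=1$, split each of the groups $\{1,\dots,m\}$ and $\{m+1,\dots,N\}$ into pairs of consecutive indices, with at most one index left over in each group. For a pair $\{j-1,j\}$, require $z_j=\bar z_{j-1}\in\C_+$ and $|z_j|\in I_j$. For a leftover index $j$, take $z_j$ real, with $z_j\in I_j$ in the first group and $-z_j\in I_j$ in the second.
\end{itemize}
The Lebesgue volume of $Q$ is at least $(c/N)^{2N}$. On $Q$ all moduli are at most $R+2$, and $\omega(y)\ge c/(1+y)$, as one sees by integrating over $x\le1/(1+y)$. The density of $\Lambda$ on $Q$ is therefore at least $e^{-CN\ln N}$.

Within a group we have $0\le s_j^2-s_{j-1}^2\le1/N$. Every point of $Q$ thus satisfies $|z_j|^2\le s_j^2+C/N$ and $|z_j|\ge e^{-1/N}s_j$ for all $j$, whence $V_{t_j}(|z_j|)\le V_{t_j}(s_j)+C/N$. Sorting the moduli can only increase $\sum_jt_j\ln|z_j|$, so $H\le\sum_jV_{t_j}(|z_j|)\le H_p+C$ on $Q$.

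Finally, $F$ has nonnegative mean under the uniform law on $Q$. For $\beta=2$, every term has mean zero by \eqref{B}. For $\beta=1$, consider a pair $w,\bar w$. The angle $\theta$ of $w$ is uniform on $(0,\pi)$ and independent of $|w|$ and of the other coordinates. By \eqref{B}, $K(w,z)+K(\bar w,z)$ has mean zero for each eigenvalue $z$ outside the pair, and so does $K(w,\bar w)=\ln|1-e^{2i\theta}|$. The only term that may remain couples two real points of opposite signs, and it is nonnegative. Jensen's inequality now shows that the mean of $e^{\beta F}$ over $Q$ is at least $1$. Restricting the integral $W(p)$ to $Q$ gives the lower bound in \eqref{claim}.

The normalization follows from the same estimate. All the $H_p$ are nonnegative, and $H_p=0$ when $m$ is the number of $j$ with $t_j<R^2$. The sum of $N+1$ terms in the denominator of \eqref{W} is therefore $e^{O(N\ln N)}$. Furthermore, $H_p/N$ is a Riemann sum of the function $t\mapsto V_t(s_p(t))$. This function equals $V_t(R)$, which is monotone and bounded, between $q$ and $R^2$, and vanishes elsewhere. Hence $H_p=N\psi_R(p)+O(1)$, and \eqref{main1} is proved.

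We pass to the conditioned spectrum. By \eqref{claim} and \eqref{U},
$\langle e^{\beta(ND/4-F)}\rangle_p=U(p)/W(p)\le e^{CN\ln N}$.
Both $D$ and $G:=\ln N!-F$ are nonnegative, so Jensen's inequality yields
\begin{equation}\label{DG}
\langle D\rangle_p\le C\ln N\,,\qquad\langle G\rangle_p\le CN\ln N\,.
\end{equation}
The first bound controls the moduli and the second the angles. Write $f(z)=f_0(|z|)+g(z)$, where $f_0(r)$ is the mean of $f$ on the circle $|z|=r$. Then $\int f\,d\mu_p^*=\int_0^1f_0(s_p(t))\,dt$. As $f_0$ is Lipschitz and $s_p$ is monotone and bounded, this integral is within $C_f/N$ of $\frac1N\sum_jf_0(s_j)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{radial}
\Big|\frac1N\sum_jf_0(r_j)-\int f\,d\mu_p^*\Big|\le C_f\Big(\sqrt{\frac DN}+\frac1N\Big)\,.
\end{equation}

To handle $g$, we add test charges to the configuration and apply \eqref{A} again. The function $g$ is smooth and compactly supported, and has mean zero on every circle centred at the origin. The same holds for $\nabla^2g$, since the Laplacian commutes with rotations. Let $\nu$ be the uniform law on a centred disc containing the support of $g$, and choose $a>0$ so small that $\nu_\pm=\nu\pm\frac{a}{2\pi}\nabla^2g(w)\,dw$ are both probability measures. Then
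\begin{equation*}
\int K(z,w)\,\nu_\pm(dw)=\pm\frac{a}{2\pi}\int\ln|z-w|\,\nabla^2g(w)\,dw=\pm a\,g(z)\,.
\end{equation*}
Indeed $\nu$ contributes nothing by \eqref{B}, the radial function $w\mapsto\ln\max(|z|,|w|)$ integrates to zero against $\nabla^2g$, and the last step is Green's formula. Now adjoin to $z_1,\dots,z_N$ a further $n\le N$ independent points of law $\nu_\pm$, and average \eqref{A} over these points:
\begin{equation*}
F(z_1,\dots,z_N)\pm an\sum_{j=1}^Ng(z_j)-an^2\|g\|_\infty\le\ln(2N)!\,.
\end{equation*}
With $n=\lceil\sqrt{N\ln N}\,\rceil$ we obtain, for any $N$ distinct nonzero points,
\begin{equation}\label{angular}
\Big|\frac1N\sum_jg(z_j)\Big|\le C_f\sqrt{\frac{\ln N}{N}}\,\Big(1+\frac{G}{N\ln N}\Big)\,.
\end{equation}
Adding \eqref{radial} and \eqref{angular} and using \eqref{DG} gives \eqref{main2}. This completes the proof of the theorem.\hfill$\square$

\medskip

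In~\cite{atw} the measure $\mu_p^*$ is sought as a minimizer of the energy
\begin{equation*}
\mathcal I[\mu]=\frac\beta2\Big(\int|z|^2\,\mu(dz)-\iint\ln|z-w|\,\mu(dz)\mu(dw)-\frac34\Big)\,.
\end{equation*}
Our inequalities also show that, for every $p\in[0,1]$, it is the unique minimizer among probability measures with finite second moment and $\mu(|z|<R)\le q\le\mu(|z|\le R)$. Let $\mu$ be such a measure with $\mathcal I[\mu]<\infty$. It has no atoms, and $\ln|z-w|$ and $K$ are integrable. Let $r(t)$ be the quantile function of $|z|$ under $\mu$. The larger of two independent uniform variables on $[0,1]$ has density $2t$, and $\int_0^1(t-t\ln t)\,dt=\frac34$, so
\begin{equation*}
\frac2\beta\,\mathcal I[\mu]=\int_0^1V_t(r(t))\,dt-\kappa\,,\qquad\kappa=\iint K\,d\mu\,d\mu\,.
\end{equation*}
Averaging \eqref{A} over $N$ independent points of law $\mu$ gives $\binom N2\kappa\le\ln N!$ for all $N$, hence $\kappa\le0$. The constraint gives $r(t)\le R$ for $t<q$ and $r(t)\ge R$ for $t>q$. Thus $\mathcal I[\mu]\ge\frac\beta2\psi_R(p)$, with equality exactly when $r=s_p$ almost everywhere and $\kappa=0$. By \eqref{B}, $\mu_p^*$ achieves equality. Conversely, if $\kappa=0$, then $G$ has mean $\ln N!$ for the independent sample. Averaging \eqref{angular} and letting $N\to\infty$ gives $\int g\,d\mu=0$ for every $f$. A minimizer is therefore rotation invariant with $r=s_p$, and so it equals $\mu_p^*$.

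For $0<R<1$ the phase transition can be read from the integral in \eqref{psi}, which gives $\psi_R''(p)=|\ln(q/R^2)|$ on $(0,1)$. The rate function is convex and vanishes only at $p_R^*=1-R^2$. At that point its third derivative jumps from $-1/R^2$ to $1/R^2$, and
\begin{equation*}
\psi_R(p_R^*+\delta)=\frac{|\delta|^3}{6R^2}+O(\delta^4)\,.
\end{equation*}
In~\cite{atw} this cubic law was extrapolated to predict central fluctuations of order $N^{1/3}$. That prediction does not follow from the large deviation estimate, and later work has corrected it. The typical fluctuations are Gaussian and of order $N^{1/4}$; see~\cite{lacroix} for complex matrices and~\cite{byunlee} for real matrices of even size.

Large charge fluctuations in a disc go back to Jancovici, Lebowitz and Manificat~\cite{jlm}, and we know of two earlier routes to the results above. The first is that of~\cite{atw}. To make it rigorous one needs the large deviation principles of~\cite{petz,baz} and the solution of the constrained energy problem. One also needs a separate lower bound, because the measures with a prescribed mass outside a disc form a set with empty interior. See~\cite{asz} for the constrained problem in general domains, and~\cite{bouali} for a recent treatment of half-plane constraints that includes real matrices. The proof of \eqref{main1} and \eqref{main2} given here replaces these steps by \eqref{A}, \eqref{B} and the minimization of a convex function of one variable.

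The second route is the closest to ours. It uses Kostlan's theorem~\cite{kostlan} that, for $\beta=2$, the numbers $N|z_j|^2$ are distributed as a set like independent Gamma variables. It was followed for the infinite Ginibre process in~\cite{shirai,fenzl}, and for finite matrices in~\cite{lacroix}, where the integral in \eqref{psi} already appears. For the complex case of \eqref{main1} alone, this route is as short as ours and can be pushed to finer asymptotics. However, it integrates out the angles, which \eqref{main2} requires, and the exact radial decomposition is not available for real matrices~\cite{byunlee}. Equations \eqref{W} and \eqref{claim} can be viewed as an approximate form of Kostlan's decomposition that survives in the real case.

The individual tools are classical. Estimating a discriminant through the Vandermonde determinant, as in \eqref{A}, is the method of Mahler's inequality~\cite{mahler}. The principle that a nearly maximal discriminant forces the angles to equidistribute underlies Bilu's theorem~\cite{bilu}. The identity \eqref{B} is used in~\cite{atw} to evaluate the energy of radial measures. Lower bounds by Jensen's inequality are standard for Coulomb gases, as is discarding the factor $\omega$ for real matrices; see for instance~\cite{baz,bouali}. What we add is the observation that \eqref{A} and \eqref{B}, applied at finite $N$, determine both the rate function and the conditioned spectrum. The reality of the matrix, which is the relevant case for neural networks, then costs only a pairing of indices in the set $Q$ and two bounds on $\omega$.

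\end{document}
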